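\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\tq}{\tilde{\mathbf{q}}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hV}{\hat V}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\SYT}{SYT}

\title{Sharp deviation bounds for off-policy evaluation of slates}
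\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how reliably the value of a slate policy can be estimated from logged data. Swaminathan et al.\ bound the error of their pseudoinverse estimator by a variance term plus a range term. We replace this bound by one that has no range term, never exceeds the variance term, and can be smaller than it by an unbounded factor. Our main theorem nearly determines the minimax failure probability for every context distribution, logging policy, target policy and sample size. If our estimator misses a given accuracy with worst-case probability $\delta$, then every estimator does so with worst-case probability $\Omega(\delta/\ln\ln(1/\delta))$, and $\Omega(\delta)$ under a doubling condition. The optimal error is attained, leading constant included, without knowledge of the context distribution. We also settle the sample complexity for interactions among $k$ slots and for convex slate spaces, which Swaminathan et al.\ left open. For instance, evaluating the greedy slate from slot-wise $\eps$-greedy logs with $\ell$ slots takes $\ell^{\Theta(k\sqrt\eps)}$ samples when $k$ is large, while the pseudoinverse estimator has worst-case variance of order $\ell^k/n$.
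\end{abstract}

\section{Introduction}

Search engines and recommender systems display several items at once, and often observe a single reward for the whole display, or \emph{slate}. Before deploying a new policy, one would like to estimate its value from the logs of an old one. Slates are too numerous for ordinary importance weighting. Swaminathan et al.~\cite{SKA} showed that the task is nevertheless tractable if, in each context, the expected reward is a sum over slots. Their main theorem states that with $n$ samples and probability at least $1-\delta$, the \emph{pseudoinverse} (PI) estimator satisfies
\begin{equation}\label{eq:old}
|\hV_{\rm PI}-V(\pi)|\le\sqrt{\frac{2\sigma^2\ln(2/\delta)}{n}}+\frac{2(\rho+1)\ln(2/\delta)}{3n},
\end{equation}
where $\sigma^2$ and $\rho$ are the second moment and the largest magnitude of the PI weights.

Neither term of \eqref{eq:old} measures the true difficulty of the problem. One very rare context can make $\rho$ arbitrarily large. The quantity $\sigma^2$ accounts for linearity, but overlooks that a bounded reward cannot depend strongly on many slots at once. We look for the best inequality that can stand in place of \eqref{eq:old}, separately for each context distribution and each pair of policies.

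Our contributions are as follows.
\begin{enumerate}
\item \emph{An optimal deviation bound.} We give an estimator whose error is at most a quantity $\omega$ that never exceeds the first term of \eqref{eq:old} (Theorem~\ref{thm:dev}). Our main result, Theorem~\ref{thm:main}, identifies the minimax failure probability, including its polynomial prefactor, up to a factor $O(\ln\ln(1/\delta))$. All constants are universal and there is no minimum sample size. In particular, $\omega$ is optimal up to a factor $1+o(1)$ at high confidence.
\item \emph{Tuning and computation.} The error $(1+o(1))\omega$ is attainable without knowing the context distribution (Theorem~\ref{thm:adapt}). A polynomial-time variant uses the same propensities as PI and loses at most a factor $\sqrt2$. For Cartesian products and rankings under arbitrary logging, its error equals the PI variance term of the best surrogate target, plus a bias paid only in the worst slot or item (Theorem~\ref{thm:slots}).
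\item \emph{Interactions and convex slate spaces.} Section~5 of \cite{SKA} asks for a tight sample-complexity analysis in these settings. We give one with the leading constant (Proposition~\ref{prop:worst} and Corollary~\ref{cor:unif}). We also find the exact exponent of the number of slots under slot-wise $\eps$-greedy logging, where PI can be far from optimal (Theorem~\ref{thm:greedy}).
\end{enumerate}

\paragraph{Related work}
PI has been refined by weight shrinkage~\cite{Su} and by control variates~\cite{Vlassis}, and learned slate abstractions offer an alternative to it~\cite{Kiyohara}. These works study bias and variance, and do not give matching minimax lower bounds. For unstructured actions, minimax mean squared error is studied in \cite{Wang,Ma}. Mou et al.~\cite{Mou} prove lower bounds through a modulus of continuity for convex symmetric reward classes, and match them for kernel classes. Removing a range term by a logarithmic transformation is an idea of Catoni~\cite{Catoni}; see \cite{Metelli,Sakhi} for transformations of importance weights. Pseudoinverse estimators for low-order interactions also appear in the study of network interference, together with a minimax lower bound~\cite{Cortez}.

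The closest work technically is that of Juditsky and Nemirovski~\cite{JN}, which builds on Donoho and Liu~\cite{DL}. They estimate a linear functional over a finite-dimensional convex model using the log-likelihood ratio of a Hellinger-closest pair. Our estimator is their construction carried out context by context, and Theorem~\ref{thm:dev} adapts their upper bound. Their lower bound shows that a failure probability $\delta$ cannot be improved below $\delta^2/16$. Theorem~\ref{thm:main} closes almost all of this gap for slates, and to do so it has to improve their upper bound as well. Recently, van Parys and Zwart~\cite{vPZ} matched the two-point exponential rate in heavy-tailed mean estimation, also using a reflection symmetry. Finite-sample bounds for composite testing appear in \cite{VE}. Recovering the factor that a Chernoff bound misses, by exponential tilting, goes back to Bahadur and Rao~\cite{BR} and Talagrand~\cite{Tal}. The new difficulty here is to recover it uniformly over all reward distributions, including those for which the summands have almost no variance.

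\section{Setting and notation}

We use the combinatorial contextual bandit model of \cite{SKA}. A context $x$ is drawn from $D$, a policy draws a slate $\vs\in S(x)$, and a reward $r\in[-1,1]$ is drawn with conditional mean $V(x,\vs)$. We write $\E_\pi$ for expectation when the policy is $\pi$, so that its value is $V(\pi)=\E_\pi[r]$. Two slate spaces serve as running examples. Both have $\ell$ slots and $m\ge2$ actions, labeled $1,\dots,m$ within each context.

\begin{example}[Cartesian product]\label{ex:prod}
Any action may fill any slot: $S(x)=[m]^\ell$.
\end{example}

\begin{example}[Ranking]\label{ex:rank}
Here $\ell\le m$, and $S(x)$ consists of the tuples in $[m]^\ell$ with distinct entries.
\end{example}

The letter $C$ denotes a universal constant whose value may change between occurrences.

\subsection{Off-policy evaluation and minimax failure probability}

We observe i.i.d.\ triples $(x_i,\vs_i,r_i)$, $i\le n$, from a known logging policy $\mu$, and estimate $V(\pi)$ for a known target policy $\pi$. We call $(D,\mu,\pi)$ the \emph{instance}. For an accuracy $t>0$, define
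\[
\delta_n(\hV,t)=\sup\PP\bigl(|\hV-V(\pi)|\ge t\bigr),\qquad
\delta_n^*(t)=\inf_{\hV}\delta_n(\hV,t).
\]
The supremum keeps the instance fixed and ranges over the reward distributions allowed by Assumption~\ref{ass:span} below. The infimum ranges over all estimators, which may be randomized and may know $D$. The sample complexity and the optimal error of the instance are
\[
n^*(t,\delta)=\min\{n:\delta_n^*(t)\le\delta\},\qquad
t_n^*(\delta)=\inf\{t:\delta_n^*(t)\le\delta\}.
\]

Let $\one_\vs\in\{0,1\}^{\ell m}$ indicate the slot--action pairs in $\vs$. Put $\vq_x=\E_\pi[\one_\vs\mid x]$ and $\Gamma_x=\E_\mu[\one_\vs\one_\vs^T\mid x]$. The PI estimator averages $r_iw(x_i,\vs_i)$, where $w(x,\vs)=\vq_x^T\Gamma_x^\dagger\one_\vs$. In \eqref{eq:old}, $\sigma^2=\E[\vq_x^T\Gamma_x^\dagger\vq_x]=\E_\mu[w^2]$, and $\rho$ is the supremum of $|w|$ on the support of $\mu$. If the rewards are fair random signs, the mean squared error of PI is exactly $\sigma^2/n$. Improving on $\sigma^2$ therefore requires a different estimator.

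\section{Our approach}

We treat additive rewards and their extensions together.

\begin{assumption}[Linear span]\label{ass:span}
Each $S(x)$ is a compact metric space, for example a finite set. The function $V(x,\cdot)$ lies in a known finite-dimensional space $\cL_x$ of continuous functions that contains the constants. The pair $(S(x),\cL_x)$ is a measurable function of $x$ with finitely many values.
\end{assumption}

The last sentence only serves to avoid measurability questions. The dependence of $V(x,\cdot)$ on $x$ is unrestricted. We speak of \emph{linearity} when $\cL_x$ consists of the functions $\vs\mapsto\one_\vs^T\phi$. Inequality \eqref{eq:old} assumes linearity and also \emph{absolute continuity} of $\pi(\cdot\mid x)$ with respect to $\mu(\cdot\mid x)$. We impose Assumption~\ref{ass:span} throughout, and these two conditions only where stated.

Let $\cF_x=\{f\in\cL_x:|f|\le1\}$, and let $\cF$ be the set of measurable $f(x,\vs)$ with $f(x,\cdot)\in\cF_x$ for all $x$. These are the possible mean rewards. Put
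\[
c(y)=1-\sqrt{1-y^2}.
\]
Two $\pm1$ rewards with means $y$ and $-y$ have Hellinger affinity $1-c(y)$. Thus $\E_\mu[c(f)]$ measures how well the logs distinguish $f$ from $-f$. We describe an instance by
\[
B(t)=\inf\{\E_\mu[c(f)]:f\in\cF,\ \E_\pi[f]\ge t\},\qquad
\omega(b)=\sup\{\E_\pi[f]:f\in\cF,\ \E_\mu[c(f)]\le b\}.
\]
Define $\omega_2$ like $\omega$, with $y^2/2$ in place of $c(y)$. We have $y^2/2\le c(y)\le y^2$, and $c(\theta y)\le\theta^2c(y)$ for $|\theta|\le1$. Since $\cF$ contains the constants in $[-1,1]$, it follows that $B(t)\le c(t)$ and, for $K\ge1$,
\begin{equation}\label{eq:basic}
\min\{1,\sqrt b\}\le\omega(b)\le\omega_2(b)\le\omega(2b),\qquad \omega(Kb)\le\sqrt K\,\omega(b).
\end{equation}

\subsection{The least-favorable estimator}

In each context, we look for a mean reward that is valuable under $\pi$ but hard to detect under $\mu$. For $\eta>0$, let $f_\eta(x,\cdot)$ attain
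\begin{equation}\label{eq:prog}
\kappa_x(\eta)=\max_{f\in\cF_x}\Bigl\{\E_\pi[f\mid x]-\frac1\eta\E_\mu[c(f)\mid x]\Bigr\}\in[0,1],
\end{equation}
and put $\kappa(\eta)=\E[\kappa_x(\eta)]$. The set $\cF_x$ is compact, and the measurable maximum theorem provides a measurable choice of $f_\eta$. The \emph{least-favorable} (LF) estimator is
\[
\hV_\eta=\frac1{n\eta}\sum_{i=1}^nr_i\,g_\eta(x_i,\vs_i),\qquad g_\eta=\artanh f_\eta.
\]
We set $\hV_\infty=0$. For a given $\eta$, the estimator does not depend on $D$.

The \emph{quadratic variant} uses $y^2/2$ instead of $c(y)$ in \eqref{eq:prog} and takes $g_\eta=\arsinh f_\eta$. Under linearity, it maximizes $\vq_x^T\phi-\phi^T\Gamma_x\phi/(2\eta)$ subject to $\max_\vs|\one_\vs^T\phi|\le1$. In Examples~\ref{ex:prod} and~\ref{ex:rank}, linear programming duality expresses this constraint by $O(\ell m)$ linear inequalities. So the variant solves a convex quadratic program of polynomial size whose only inputs are $\vq_x$ and $\Gamma_x$. Under absolute continuity, the solution is the $L^2(\mu(\cdot\mid x))$ projection of $\eta w$ onto $\cF_x$, and PI is recovered as $\eta\to0$.

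The following property takes the place of unbiasedness. It is proved in Appendix~\ref{app:dev}.

\begin{proposition}\label{prop:mgf}
For either estimator, $g=g_\eta$ is finite almost surely under $\mu$, and
\[
\E_\mu[e^{\mp rg}]\le\E_\mu[\cosh g\mp r\sinh g]\le1+\eta\bigl(\kappa(\eta)\mp V(\pi)\bigr).
\]
\end{proposition}

\subsection{Deviation analysis}

We begin with the direct comparison to \eqref{eq:old}.

\begin{theorem}\label{thm:dev}
Let $\delta\in(0,1)$ and $b=\ln(2/\delta)/n$. For every finite $\eta>0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:R}
|\hV_\eta-V(\pi)|\le R(\eta):=\kappa(\eta)+b/\eta.
\end{equation}
Moreover $\inf_\eta R(\eta)=\omega(b)$, and some $\eta\in(0,\infty]$ gives error at most $\omega(b)$ with probability at least $1-\delta$. The same holds for the quadratic variant with $\omega_2$. Under linearity and absolute continuity,
\[
\omega(b)\le\omega_2(b)\le\sqrt{\frac{2\sigma^2\ln(2/\delta)}n},
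\]
and for any $\bar\sigma\ge\sigma$ the choice $\eta=\sqrt{2b}/\bar\sigma$ gives $R(\eta)\le\bar\sigma\sqrt{2b}$.
\end{theorem}

Thus anyone who knows enough to evaluate \eqref{eq:old} can drop its second term at no cost. Our main theorem sharpens this guarantee and shows that almost nothing further can be gained. Its condition $B(t)\le1/7$ holds for every $t\le1/2$. In the excluded case $B(t)=0$, estimation is impossible: $\delta_n^*(t)\ge1/2$ for all $n$.

\begin{theorem}\label{thm:main}
Fix any instance and any $t\in(0,1)$ such that $B=B(t)\in(0,1/7]$. There is an $\eta>0$ with $\E_\pi[f_\eta]=t$. Let $\hV^*=(1-B)\hV_\eta$, and write $g=g_\eta$ and
\[
v=\frac{\E_\mu[\tanh^2g\,\sech g]}{1-B},\qquad
\bar v=\frac{\E_\mu[g^2\sech g]}{1-B}.
\]
Then $v\le\bar v\le3B$, and for every $n\ge1$,
\begin{equation}\label{eq:main}
\frac{(1-B)^n}{20\sqrt{1+n\bar v}}
\;\le\;\delta_n^*(t)\;\le\;\delta_n(\hV^*,t)\;\le\;
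(1-B)^n\min\Bigl\{2,\frac C{\sqrt{1+nv}}\Bigr\}.
\end{equation}
Furthermore, with $\delta=\delta_n(\hV^*,t)$,
\begin{equation}\label{eq:ratio}
\delta_n^*(t)\ge\frac{\delta}{C\ln\ln(16/\delta)},
\qquad\text{and, if }t\le\tfrac12,\qquad
\delta_n^*(t)\ge\frac\delta C\sqrt{\frac{B(t)}{B(2t)}}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Its central step is a dichotomy that holds for each reward distribution. Either the Chernoff bound already improves on $(1-B)^n$ by a factor exponential in $nv$, or the tilted summands are spread out enough for an anti-concentration inequality to apply.

By \eqref{eq:ratio}, the failure probability is optimal up to a constant whenever $B(2t)=O(B(t))$. For example, assume linearity, let $\mu$ have full support, and let $t\le\sigma^2/(2\rho)$. Then $2tw/\sigma^2\in\cF$, so $B(2t)\le4t^2/\sigma^2\le8B(t)$. For uniform logging and a deterministic target in Examples~\ref{ex:prod} and~\ref{ex:rank}, we have $\rho=\sigma^2$, and all $t\le1/2$ are covered.

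\begin{corollary}\label{cor:sharp}
In the setting of Theorem~\ref{thm:main}, put $I=-\ln(1-B(t))$. For all $\delta\in(0,1)$,
\[
\ln\frac1\delta-\frac12\ln\Bigl(1+3\ln\frac1\delta\Bigr)-\ln20\;\le\;I\,n^*(t,\delta)\;\le\;\ln\frac2\delta+1.
\]
Also, $t_n^*(\delta)=(1-o(1))\,\omega(b)$ as $\delta\to0$ and $b=\ln(2/\delta)/n\to0$, uniformly over all instances.
\end{corollary}

Uniformity matters for slates, because $\ell$, $m$ and the inverse propensities may all grow with $n$.

\subsection{Tuning without the context distribution}

The best $\eta$ depends on $D$. However, $\kappa_x(\eta)$ is computable from the context alone and lies in $[0,1]$, however poor the overlap. It can therefore be averaged reliably over a small part of the log.

Fix $\theta\in(0,1/10]$. The grid $\cG=\{b(1+\theta)^i:i=0,1,\dots\}\cap(0,1]$ has at most $N=1+2\theta^{-1}\ln(1+1/b)$ points. Put
\[
\xi=\frac{\ln(2N/(\theta\delta))}{\theta^2n}.
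\]
If $4\xi\ge1$, output zero. Otherwise, let $\hat\kappa$ be the average of $\kappa_x$ over the first $\lceil\theta n\rceil$ contexts. Choose $\hat\eta\in\cG$ to minimize $\hat\kappa(\eta)+b/\eta$, and output $\hV_{\hat\eta}$ computed on the remaining samples.

\begin{theorem}\label{thm:adapt}
With probability at least $1-\delta$, this estimator has error at most $(1+11\theta)\,\omega(b)+4\xi$. For $\theta=b^{1/7}$ and $b\to0$, the bound is $(1+O(b^{1/7}))\,\omega(b)$, uniformly over all instances. The same holds for the quadratic variant with $\omega_2(b)\le\sqrt2\,\omega(b)$.
\end{theorem}

The proof is in Appendix~\ref{app:adapt}. Unlike the range term of \eqref{eq:old}, the term $\xi$ does not depend on the policies or on the slate space.

\section{Consequences for slate spaces}

We now evaluate the optimal bounds. Proofs are in Appendices~\ref{app:slots}--\ref{app:greedy}.

\subsection{Additive rewards under arbitrary logging}

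View a vector $\ve$ in the span of the slate indicators as an $\ell\times m$ matrix. Its rows have a common sum $\varsigma$. In Example~\ref{ex:prod}, let $\|\ve\|_*$ be the largest $\ell_1$ norm of a row. In Example~\ref{ex:rank}, first append $m-\ell$ identical rows so that each column also sums to $\varsigma$. Then let $\|\ve\|_*$ be the largest $\ell_1$ norm of a row or column of the resulting square matrix $\bar\ve$.

\begin{theorem}\label{thm:slots}
Assume linearity in Example~\ref{ex:prod} or~\ref{ex:rank}. For every instance and $b>0$,
\[
\omega_2(b)=\inf_{\tq}\Bigl\{\E\|\vq_x-\tq_x\|_*+\sqrt{2b\,\E[\tq_x^T\Gamma_x^\dagger\tq_x]}\Bigr\},
\]
where the infimum is over measurable choices of $\tq_x\in\Range(\Gamma_x)$.
\end{theorem}

Duality between a modulus and a bias--variance tradeoff is classical~\cite{Donoho}; the content specific to slates is the norm. The choice $\tq=\vq$ gives the first term of \eqref{eq:old}. The theorem allows us to simplify the target in every slot at once, while paying the maximum of the resulting biases rather than their sum.

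\begin{example}[Power-law policies]
In Example~\ref{ex:prod}, let both policies fill the slots independently, with $\mu(a)\propto a^{-4}$ and $\pi(a)\propto a^{-2}$. For product logging, $\sigma^2=\sum_{j,a}\pi(s_j=a)^2/\mu(s_j=a)-\ell+1$ \cite{SKA}. So the first term of \eqref{eq:old} has order $\sqrt{\ell mb}$. Now let $\tq$ come from conditioning each slot of $\pi$ on $a\le K$. This gives $\omega_2(b)\le2/K+2\sqrt{\ell Kb}$, and hence $\omega_2(b)=O((\ell b)^{1/3})$ regardless of $m$.
\end{example}

\subsection{Interactions and convex slate spaces}

From now on $S$ and $\cL$ do not depend on the context, although the rewards still may. For a distribution $\mu$ on $S$, put
\[
\bar\rho(\mu)=\sup_{f\in\cL\setminus\{0\}}\frac{\max_\vs f(\vs)^2}{\E_\mu[f^2]}.
\]
In this subsection $o(1)$ tends to zero as $t,\delta\to0$, uniformly in all other parameters.

\begin{proposition}\label{prop:worst}
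If $\mu$ does not depend on the context and $\bar\rho(\mu)<\infty$, then
\[
\sup_\pi n^*(t,\delta)=(2+o(1))\,\frac{\bar\rho(\mu)\ln(1/\delta)}{t^2}.
\]
For context-dependent logging, the upper bound holds with $\sup_x\bar\rho(\mu(\cdot\mid x))$.
\end{proposition}

This covers affine rewards on any convex body in $\R^p$. There, the Kiefer--Wolfowitz theorem~\cite{KW} gives $\min_\mu\bar\rho(\mu)=p+1$, so the best such logging policy needs $(2+o(1))(p+1)\ln(1/\delta)/t^2$ samples.

For $1\le k\le\ell$, rewards have \emph{order $k$} if $\cL$ is spanned by the functions of at most $k$ slots. Write $d_k=\dim\cL$. Following \cite{SKA}, a logging policy is \emph{$\eps$-uniform} if it has the form $(1-\eps)\mu'+\eps\nu$, with $\nu$ uniform on $S$.

\begin{corollary}\label{cor:unif}
Consider rewards of order $k$ in Example~\ref{ex:prod} or~\ref{ex:rank}. The supremum of $n^*(t,\delta)$ over instances with $\eps$-uniform logging lies between
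\[
(2-o(1))\frac{(d_k-1)\ln(1/\delta)}{\eps t^2}
\qquad\text{and}\qquad
(2+o(1))\frac{d_k\ln(1/\delta)}{\eps t^2}.
\]
For $\eps=1$, every deterministic target attains the second expression. In the two examples, respectively,
\[
d_k=\sum_{j=0}^k\binom\ell j(m-1)^j,\qquad
d_k=\sum_{\lambda\vdash m,\ \lambda_1\ge m-k}\SYT(\lambda)\,\SYT\bigl(\lambda/(m-\ell)\bigr),
\]
where $\SYT$ counts the standard Young tableaux of a possibly skew shape.
\end{corollary}

For pairwise interactions in rankings with $\ell\le m-2$, the formula gives $d_2=1+\ell(m-1)+\binom\ell2(m^2-3m+1)$.

\subsection{Slot-wise $\eps$-greedy logging}

For a particular target, the dimension can greatly overstate the difficulty. In Example~\ref{ex:prod}, let $\pi$ always play a fixed slate. Let $\mu$ independently replace each entry of that slate, with probability $\eps\in(0,1)$, by a uniformly chosen different action. For rewards of order $k$, the PI weight is
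\[
w(\vs)=\sum_{|J|\le k}\ \prod_{j\in J}\Bigl(\frac{\pi(s_j)}{\mu(s_j)}-1\Bigr),
\qquad\text{so}\qquad
\sigma^2=\sum_{j=0}^k\binom\ell j\Bigl(\frac\eps{1-\eps}\Bigr)^j=\Theta(\ell^k).
\]
Let $\tau_j$ be the maximum of $p(0)$ over polynomials $p$ of degree at most $k$ that satisfy $|p|\le1$ on $[0,1]$ and are divisible by $(y-\eps)^j$. Thus $1=\tau_0\ge\dots\ge\tau_{k+1}=0$.

\begin{theorem}\label{thm:greedy}
Let $0<t\le1/2$, and let $j$ be the index with $\tau_{j+1}<t\le\tau_j$. For $\delta\le10^{-3}$,
\[
n^*(t,\delta)=\Theta\bigl(\ell^{\,j}\ln(1/\delta)\bigr),
\]
with constants depending only on $k,\eps,t$. The exponent satisfies
\[
\Bigl\lfloor\frac k{\lceil1/\sqrt\eps\rceil}\Bigr\rfloor\le j\le\max\{4k\sqrt\eps,\ \log_2(1/t)\}.
\]
\end{theorem}

The saving appears already for pairs. When $k=2$, the proof gives $\tau_2\le11\eps^2$. Any accuracy $t>11\eps^2$ then needs a number of samples at most linear in $\ell$, although $\sigma^2$ is quadratic.

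\section{Discussion}

The function $B$ determines the sample complexity of every slate evaluation instance, including the leading constant at high confidence. Our notion of optimality fixes the context distribution and both policies, and takes the worst case over rewards. For benign rewards, control variates and reward models~\cite{Vlassis,Su} may give further gains.

Three questions remain. We do not know whether the factor $\ln\ln(1/\delta)$ in Theorem~\ref{thm:main} can be removed in general. That theorem also uses two numbers, $\eta$ and $B$, that depend on $D$; without them, we match the optimal error but not the prefactor of the failure probability. Finally, the LF program involves an expectation over whole slates, and we claim polynomial running time only for the quadratic variant under linearity.

\appendix

\section{Proofs of Proposition~\ref{prop:mgf} and Theorem~\ref{thm:dev}}\label{app:dev}

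In this appendix, $c$ denotes either cost function and $\omega$ the corresponding modulus.

\begin{proof}[Proof of Proposition~\ref{prop:mgf}]
Fix $x$ and write $f=f_\eta(x,\cdot)$. For both estimators, wherever $g$ is finite,
\begin{equation}\label{eq:point}
\sinh g=c'(f),\qquad \cosh g-f\sinh g\le1-c(f).
\end{equation}
For LF, both sides of the inequality equal $\sech g$. For the quadratic variant, it reads $\sqrt{1+f^2}-f^2\le1-f^2/2$.

Let $h\in\cF_x$ and $\theta\in(0,1]$. By optimality of $f$,
\[
\E_\mu\Bigl[\frac{c(f)-c(f+\theta(h-f))}\theta\Bigm|x\Bigr]\le\eta\,\E_\pi[f-h\mid x].
\]
By convexity, the integrand is at least $-1$ and increases as $\theta\downarrow0$, so monotone convergence applies. First take $h=0$. For LF, the limit is $+\infty$ wherever $|f|=1$, so $g$ is finite almost surely. For either estimator we get $\E_\mu[f\sinh g\mid x]\le\eta$, and then $\E_\mu[\cosh g\mid x]\le1+\eta$ by \eqref{eq:point}. For general $h$, the limit gives
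\begin{equation}\label{eq:foc}
\E_\mu[(f-h)\sinh g\mid x]\le\eta\,\E_\pi[f-h\mid x].
\end{equation}
Adding \eqref{eq:foc} to the conditional expectation of the inequality in \eqref{eq:point} yields
\[
\E_\mu[\cosh g-h\sinh g\mid x]\le1+\eta\bigl(\kappa_x(\eta)-\E_\pi[h\mid x]\bigr).
\]
Take $h=\pm V(x,\cdot)$ and average over $x$ to obtain the second claimed inequality. The first holds pointwise, by convexity of $r\mapsto e^{\mp rg}$ on $[-1,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dev}]
Proposition~\ref{prop:mgf}, independence and $1+y\le e^y$ give
\[
\E\exp\bigl(\mp n\eta(\hV_\eta-V(\pi))\bigr)\le e^{n\eta\kappa(\eta)}.
\]
By Markov's inequality, each tail beyond $R(\eta)$ has probability at most $e^{-nb}=\delta/2$.

Since \eqref{eq:prog} is solved in every context,
\[
\kappa(\eta)=\sup_{f\in\cF}\{\E_\pi[f]-\E_\mu[c(f)]/\eta\}=\sup_{b'\ge0}\{\omega(b')-b'/\eta\}.
\]
Hence $R(\eta)\ge\omega(b)$. The function $\omega$ is concave and nondecreasing, so it has a supergradient $y\ge0$ at $b$. If $y>0$, then $R(1/y)=\omega(b)$. If $y=0$, then $\omega(b)=\sup\omega=1$. In that case $R(\eta)\le1+b/\eta\to1$, and $\hV_\infty=0$ has error at most $1$.

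Under linearity and absolute continuity, $\vq_x\in\Range(\Gamma_x)$. Therefore $\E_\pi[f]=\E_\mu[wf]\le\sigma\sqrt{\E_\mu[f^2]}$ for every $f\in\cF$. Together with $c(y)\ge y^2/2$, this gives $\omega(b)\le\sigma\sqrt{2b}$ and $\kappa(\eta)\le\eta\sigma^2/2$, which imply the remaining statements.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp}}\label{app:main}

\subsection{The least favorable reward}

Because $c$ is strictly convex, any two maximizers in \eqref{eq:prog} agree almost surely under $\mu(\cdot\mid x)$. They have the same cost and the same objective value, and so the same $\E_\pi[f\mid x]$. If $\eta_i\to\eta>0$, every limit point of $f_{\eta_i}(x,\cdot)$ in the compact set $\cF_x$ is a maximizer for $\eta$. Thus $\E_\pi[f_\eta\mid x]$ is continuous in $\eta$. By bounded convergence, so is $\E_\pi[f_\eta]$.

Comparison with $f\equiv1$ gives $\E_\pi[f_\eta]\ge1-1/\eta$. Comparison with $f\equiv0$ gives $\E_\mu[c(f_\eta)]\le\eta$, so $\E_\pi[f_\eta]<t$ when $\eta<B$. Hence some $\eta$ has $\E_\pi[f_\eta]=t$. Fix it and write $f=f_\eta=\tanh g$. By optimality in \eqref{eq:prog}, no member of $\cF$ with value at least $t$ has smaller cost than $f$. With $A=1-B\ge6/7$, we therefore have
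\begin{equation}\label{eq:A}
\E_\mu[\sech g]=A,\qquad\kappa(\eta)=t-B/\eta.
\end{equation}
The inequalities $\tanh^2g\le g^2\le2(\cosh g-1)$ give $v\le\bar v\le2B/A\le\min\{3B,1/3\}$.

For the rest of this appendix, let $Y=r\,g(x,\vs)$ and $Z_n=\sum_{i\le n}Y_i$.

\subsection{The upper bound}

Fix a reward distribution and write $V=V(\pi)$. It suffices to bound $\PP(\hV^*\le V-t)$, since negating the rewards exchanges the two tails. This event is $\{Z_n\le nu\}$, where $u=\eta(V-t)/A$. Define
\[
z=\frac{\E_\mu[e^{-Y}]}A,\qquad
\Delta=\frac{\E_\mu[\cosh g-r\sinh g-e^{-Y}]}A,\qquad
\gamma=(z-1-\ln z)+\Delta.
\]
Both terms of $\gamma$ are nonnegative. Proposition~\ref{prop:mgf} and \eqref{eq:A} give $z+\Delta\le1-u$, and so $ze^u\le e^{-\gamma}$.

Let $\tilde\PP$ be the law under which the samples are i.i.d., each with density $e^{-Y}/(Az)$ relative to its original law. Put $Q=\sup_y\tilde\PP(y\le Z_n\le y+1)$. Changing measure and cutting $(-\infty,nu]$ into unit intervals, we obtain
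\begin{equation}\label{eq:tilt}
\PP(Z_n\le nu)=(Aze^u)^n\,\tilde\E\bigl[e^{Z_n-nu}\one\{Z_n\le nu\}\bigr]\le A^ne^{-n\gamma}\min\{1,2Q\}.
\end{equation}
This already gives the bound $2A^n$ for the two tails together. To improve it, we use Esseen's inequality~\cite{Esseen}: for any i.i.d.\ real summands,
\begin{equation}\label{eq:esseen}
Q\le\frac C{\sqrt{nW}},\qquad W=\tilde\E\min\{(Y-Y')^2,1\},
\end{equation}
where $Y'$ is an independent copy of $Y$. The quantity $W$ can vanish, and so can $\gamma$. The next claim shows that they cannot both be small.

\begin{claim}\label{claim:dich}
If $\gamma\le v/100$, then $W\ge0.15\,v$.
\end{claim}

\begin{proof}
We bound the variance of $\tanh Y$ under $\tilde\PP$ from below.

First, the function $r\mapsto\cosh g-r\sinh g-e^{-rg}$ is concave, vanishes at $\pm1$, and equals $\cosh g-1\ge g^2/2$ at $0$. It is therefore at least $(1-|r|)g^2/2$ on $[-1,1]$, which gives
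\begin{equation}\label{eq:binary}
\E_\mu[(1-|r|)g^2]\le2A\Delta.
\end{equation}
Also, $z-1-\ln z\le\gamma\le0.01$ forces $z\in[0.8,1.2]$. On this interval $z-1-\ln z\ge(z-1)^2/3$, so $(z-1)^2\le3\gamma$.

For the first moment, the identity $e^{-Y}(1+\tanh Y)=\sech Y$ gives
\[
1+\tilde\E[\tanh Y]=\frac{\E_\mu[\sech Y]}{Az}.
\]
Since $|\sech'(y)|\le|y|$, we have $0\le\sech Y-\sech g\le(1-|r|)g^2$. By \eqref{eq:A} and \eqref{eq:binary}, $\E_\mu[\sech Y]$ lies in $[A,A(1+2\Delta)]$. Hence
\[
\bigl(\tilde\E[\tanh Y]\bigr)^2\le\frac{(|1-z|+2\Delta)^2}{z^2}\le\frac{6\gamma+8\gamma^2}{0.64}\le10\gamma\le0.1\,v.
\]

For the second moment, use $e^{-Y}\ge\frac12\sech Y\ge\frac12\sech g$ and $|\tanh Y|\ge|r|\,|\tanh g|$. These imply
\[
e^{-Y}\tanh^2Y\ge\tfrac12r^2\tanh^2g\,\sech g\ge\tfrac12\tanh^2g\,\sech g-(1-|r|)g^2.
\]
By \eqref{eq:binary},
\[
\tilde\E[\tanh^2Y]\ge\frac{v-4\Delta}{2z}\ge\frac{0.96\,v}{2.4}=0.4\,v.
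\]
The variance of $\tanh Y$ is thus at least $0.3\,v$. It also equals $\frac12\tilde\E(\tanh Y-\tanh Y')^2$, which is at most $2W$.
\end{proof}

If $\gamma>v/100$, then $e^{-n\gamma}\le10/\sqrt{1+nv}$. Otherwise, Claim~\ref{claim:dich} and \eqref{eq:esseen} give $\min\{1,2Q\}\le C/\sqrt{1+nv}$. In either case, \eqref{eq:tilt} proves the upper bound in \eqref{eq:main}.

\subsection{The lower bound}

Let $P_+$ and $P_-$ be the laws of one logged sample when rewards are $\pm1$ with means $f$ and $-f$. Both are allowed, and their policy values are $t$ and $-t$. The events $|\hV-t|<t$ and $|\hV+t|<t$ are disjoint, so
\begin{equation}\label{eq:lecam}
\delta_n^*(t)\ge\frac12\int\min\{dP_+^n,dP_-^n\}.
\end{equation}
The right side is nonincreasing in $n$. We may therefore replace $n$ there by the even number $n'\in\{n,n+1\}$.

Relative to the law in which $r$ is an independent fair sign, $P_\pm$ has density $1\pm rf=e^{\pm Y}\sech g$. Let $P_\circ$ have density $(\sech g)/A$ relative to the same law. Then
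\[
\int\min\{dP_+^{n'},dP_-^{n'}\}=A^{n'}\,\E_\circ\bigl[e^{-|Z_{n'}|}\bigr].
\]
Under $P_\circ$, the variable $Y$ is symmetric with second moment $\bar v$. Its characteristic function $\psi$ is real and satisfies $\psi(y)\ge1-\bar vy^2/2$. Let $U$ be an independent standard Cauchy variable. Since $\E[e^{iUy}]=e^{-|y|}$,
\[
\E_\circ\bigl[e^{-|Z_{n'}|}\bigr]=\E\bigl[\psi(U)^{n'}\bigr].
\]
The last integrand is nonnegative because $n'$ is even. By Bernoulli's inequality, it is at least $1/2$ when $|U|\le u_0:=(1+n'\bar v)^{-1/2}$. The Cauchy density exceeds $1/7$ on $[-1,1]$, so the expectation is at least $u_0/7$. Finally, $A^{n'}\ge\frac67A^n$ and $1+n'\bar v\le\frac43(1+n\bar v)$. Thus
\[
\delta_n^*(t)\ge\frac12\cdot\frac67\cdot\frac17\cdot\frac{\sqrt3}2\cdot\frac{A^n}{\sqrt{1+n\bar v}}\ge\frac{A^n}{20\sqrt{1+n\bar v}}.
\]

If instead $B(t)=0$, there are $f\in\cF$ with $\E_\pi[f]\ge t$ and $\E_\mu|f|$ arbitrarily small. The corresponding laws $P_\pm^n$ are within total variation distance $n\E_\mu|f|$. So \eqref{eq:lecam} gives $\delta_n^*(t)\ge1/2$, as stated before the theorem.

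\subsection{Comparison of the two bounds}

By \eqref{eq:main}, $\delta/\delta_n^*(t)\le C\sqrt{(1+n\bar v)/(1+nv)}$. We bound this ratio in two ways.

Let $G=3+\ln(1+nB)$. Since $\tanh y\ge y/(1+y)$ for $y\ge0$, the event $|g|\le G$ contributes at most $(1+G)^2v$ to $\bar v$. The function $y^2\sech y$ decreases on $[3,\infty)$, so $g^2\sech g\le2G^2e^{-G}$ on the event $|g|>G$. That event has probability at most $B/(1-\sech3)\le2B$. Consequently,
\[
1+n\bar v\le1+(1+G)^2nv+5G^2e^{-G}nB\le(1+G)^2(1+nv).
\]
From $\delta\le2e^{-nB}$ we get $1+G\le4+\ln(1+\ln(2/\delta))\le5\ln\ln(16/\delta)$. This proves the first part of \eqref{eq:ratio}.

Now let $t\le1/2$. We have $t-B/\eta=\kappa(\eta)\ge2t-B(2t)/\eta$, so $\eta t\le B(2t)$. Taking $h=0$ in \eqref{eq:foc} gives $\E_\mu[f^2\cosh g]\le\eta t$. By Cauchy--Schwarz,
\[
B^2\le\bigl(\E_\mu[f^2]\bigr)^2\le\E_\mu[f^2\sech g]\;\E_\mu[f^2\cosh g]\le v\,B(2t).
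\]
Thus $(1+n\bar v)/(1+nv)\le\bar v/v\le3B(2t)/B$. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proof of Corollary~\ref{cor:sharp}}

By \eqref{eq:main}, $\lceil\ln(2/\delta)/I\rceil$ samples suffice, and $I<1$. Conversely, since $\bar v\le3B\le3I$, the inequality $\delta_n^*(t)\le\delta$ implies
\[
nI\ge\ln(1/\delta)-\tfrac12\ln(1+3nI)-\ln20.
\]
This gives the stated lower bound when $nI\le\ln(1/\delta)$, and otherwise that bound is trivial.

Theorem~\ref{thm:dev} gives $t_n^*(\delta)\le\omega(b)$. For the converse, put $L=\ln(2/\delta)$ and $\theta=b+L^{-1}\ln(41\sqrt{1+3L})$, which tends to zero. Assume $\theta<1$, $b\le1/7$ and $\delta<1/2$. If $0<t<\omega((1-\theta)b)$, then $B=B(t)\le(1-\theta)b$. When $B=0$, we have $\delta_n^*(t)\ge1/2>\delta$. When $B>0$,
\[
(1-B)^n\ge e^{-nB-nB^2}\ge e^{-(1-\theta)L-bL}=\frac\delta2\cdot41\sqrt{1+3L},
\]
so \eqref{eq:main} again gives $\delta_n^*(t)>\delta$. By \eqref{eq:basic}, $t_n^*(\delta)\ge\omega((1-\theta)b)\ge\sqrt{1-\theta}\,\omega(b)$.\qed

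\section{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}

The bound is trivial if $4\xi\ge1$. Otherwise $\theta n\ge1$ and $b\le\xi/100<1$.

\emph{The grid.} The function $\kappa$ is nondecreasing and at most $1$. Rounding $\eta\in[b,1]$ down to the grid multiplies $R(\eta)$ by at most $1+\theta$. The largest grid point $\eta'$ satisfies $R(\eta')\le\kappa(\eta')+2b$. This is at most $R(\eta)+2b$ for $\eta>1$ by monotonicity, and also for $\eta<b$, where $R(\eta)>1$. By Theorem~\ref{thm:dev},
\[
\min_{\cG}R\le(1+\theta)\omega(b)+2b.
\]

\emph{The first stage.} Put $n_0=\lceil\theta n\rceil$ and $L_0=\ln(2N/(\theta\delta))$. The variable $\kappa_x(\eta)\in[0,1]$ has variance at most $\kappa(\eta)$. By Bernstein's inequality and a union bound, with probability at least $1-\theta\delta$, every $\eta\in\cG$ satisfies
\[
|\hat\kappa(\eta)-\kappa(\eta)|\le\sqrt{\frac{2\kappa(\eta)L_0}{n_0}}+\frac{2L_0}{3n_0}\le\theta\kappa(\eta)+\frac{L_0}{\theta n_0}\le\theta R(\eta)+\xi.
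\]
On this event, $(1-\theta)R(\hat\eta)\le(1+\theta)\min_\cG R+2\xi$.

\emph{The second stage.} At least $(1-2\theta)n$ samples remain, and they are independent of $\hat\eta$. Apply \eqref{eq:R} with failure probability $(1-\theta)\delta$, noting that $\ln\frac2{(1-\theta)\delta}\le(1+2\theta)\ln\frac2\delta$. With total probability at least $1-\delta$, the error is at most
\[
\frac{1+2\theta}{1-2\theta}R(\hat\eta)
\le\frac{1+2\theta}{(1-2\theta)(1-\theta)}\Bigl[(1+\theta)^2\omega(b)+2(1+\theta)b+2\xi\Bigr]
\le(1+11\theta)\omega(b)+4\xi.
\]
For the last step, the coefficient of $\omega(b)$ is convex in $\theta$, equals $1$ at $\theta=0$, and is below $2.1$ at $\theta=1/10$.

If $\theta=b^{1/7}$, then $\xi=O(\theta^5\ln(1/\theta))$, while $\omega(b)\ge\sqrt b=\theta^{7/2}$. Hence $\xi=O(\theta)\,\omega(b)$. The proof for the quadratic variant is identical.\qed

\section{Proof of Theorem~\ref{thm:slots}}\label{app:slots}

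\begin{claim}\label{claim:norm}
For $\ve$ in the span of the slate indicators, $\|\ve\|_*=\max\{\ve^T\phi:|\one_\vs^T\phi|\le1\text{ for all }\vs\}$.
\end{claim}

\begin{proof}
For Cartesian products, set $\bar\ve=\ve$ and let a \emph{line} mean a row. For rankings, a line is a row or a column. In both cases $\ve\mapsto\bar\ve$ is linear, and every line of $\bar\ve$ sums to $\varsigma$.

If $\ve=\one_\vs$, each line of $\bar\ve$ is a probability vector. So any signed sum along one line is a linear functional bounded by $1$ in absolute value on all slate indicators. Choosing the best line and signs shows that the maximum is at least $\|\ve\|_*$.

For the converse, take a nonnegative matrix $H$ whose sum along each line is half the difference between $\|\ve\|_*$ and the $\ell_1$ norm of that line of $\bar\ve$. For rankings, $H$ exists because the prescribed row and column sums are nonnegative and have the same total. Then $\bar\ve=(\bar\ve^++H)-(\bar\ve^-+H)$, and these two nonnegative matrices have constant line sums $(\|\ve\|_*\pm\varsigma)/2$. The first $\ell$ rows of each form a nonnegative combination of slate indicators with that total weight. This follows by taking a product distribution in the Cartesian case, and from Birkhoff's theorem for rankings. So $\ve=\sum_\vs\alpha_\vs\one_\vs$ with $\sum_\vs|\alpha_\vs|\le\|\ve\|_*$, which bounds the maximum.
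\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slots}]
Let $f(x,\vs)=\one_\vs^T\phi_x$ belong to $\cF$, with $\E_\mu[f^2]=\E[\phi_x^T\Gamma_x\phi_x]\le2b$. By Claim~\ref{claim:norm} and Cauchy--Schwarz,
\[
\E_\pi[f]=\E[(\vq_x-\tq_x)^T\phi_x]+\E[\tq_x^T\phi_x]\le\E\|\vq_x-\tq_x\|_*+\sqrt{2b\,\E[\tq_x^T\Gamma_x^\dagger\tq_x]}.
\]
So $\omega_2(b)$ is at most the infimum.

Conversely, let $\phi_x$ solve the quadratic version of \eqref{eq:prog}, and take $\tq_x=\Gamma_x\phi_x/\eta$. By \eqref{eq:foc}, $\phi_x$ maximizes $(\vq_x-\tq_x)^T\phi$ over feasible $\phi$. By Claim~\ref{claim:norm}, the maximum is $\|\vq_x-\tq_x\|_*$. Hence
\[
R(\eta)=\E\|\vq_x-\tq_x\|_*+\frac\eta2\E[\tq_x^T\Gamma_x^\dagger\tq_x]+\frac b\eta
\ge\E\|\vq_x-\tq_x\|_*+\sqrt{2b\,\E[\tq_x^T\Gamma_x^\dagger\tq_x]}.
\]
Take the infimum over $\eta$ and use Theorem~\ref{thm:dev}.
\end{proof}

\section{Proofs of Proposition~\ref{prop:worst} and Corollary~\ref{cor:unif}}

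\begin{proof}[Proof of Proposition~\ref{prop:worst}]
Since $B(t)\le t^2$, Corollary~\ref{cor:sharp} gives $n^*(t,\delta)=(1+o(1))\ln(1/\delta)/B(t)$, uniformly over instances with $B(t)>0$.

Suppose $\bar\rho(\mu(\cdot\mid x))\le K$ for all $x$. Then $\E_\pi[f]\le\sqrt{K\E_\mu[f^2]}$ for every $\pi$ and $f\in\cF$, so $B(t)\ge t^2/(2K)$.

For the converse, let $f_0$ attain $\bar\rho(\mu)$, scaled so that $f_0(\vs^*)=\max|f_0|=1$ for some slate $\vs^*$. Let $\pi$ always play $\vs^*$. Then
\[
B(t)\le\E_\mu[c(tf_0)]\le c(t)\,\E_\mu[f_0^2]=(1+o(1))\frac{t^2}{2\bar\rho(\mu)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unif}]
For a nonzero subspace $\cL'\subseteq\cL$, put $\Lambda(\vs)=\sup f(\vs)^2/\E_\nu[f^2]$, the supremum being over nonzero $f\in\cL'$. This is the sum of squares of an orthonormal basis of $\cL'$ evaluated at $\vs$, so $\E_\nu[\Lambda]=\dim\cL'$.

Take $\cL'=\cL$. Relabeling actions (separately in each slot, for products) preserves $\cL$ and $\nu$ and acts transitively on slates. So $\Lambda\equiv d_k$. Thus $\bar\rho(\nu)=d_k$, and any slate can serve as $\vs^*$ in the preceding proof. Choosing $\vs^*$ separately in each context proves the statement for $\eps=1$.

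An $\eps$-uniform policy satisfies $\E_\mu[f^2\mid x]\ge\eps\E_\nu[f^2]$, so $\bar\rho\le d_k/\eps$ in every context. For the lower bound, let $\mu'$ always play $\vs_0$, and take $\cL'=\{f\in\cL:f(\vs_0)=0\}$. This space has dimension $d_k-1$, and on it $\E_\mu[f^2]=\eps\E_\nu[f^2]$. Hence $\bar\rho(\mu)\ge(d_k-1)/\eps$. Proposition~\ref{prop:worst} now gives both bounds.

It remains to compute $d_k$. For products, split the functions of each slot into the constants and an $(m-1)$-dimensional complement, and take tensor products with at most $k$ nonconstant factors.

For rankings, view a slate as the first $\ell$ entries of a permutation of $[m]$. Let $\mathcal U_k$ be the span, on permutations, of products of at most $k$ indicators $\one\{s_j=a\}$. This is the sum of the isotypic components of the regular representation indexed by $\lambda\vdash m$ with $\lambda_1\ge m-k$~\cite{EFP}. It contains $\SYT(\lambda)$ copies of each such irreducible representation.

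Average a nonzero product of distinct indicators over the permutations of the last $m-\ell$ positions. Up to an overall constant, this replaces each factor $\one\{s_j=a\}$ with $j>\ell$ by $1-\sum_{i\le\ell}\one\{s_i=a\}$. The result lies in $\cL$. So $\cL$ is exactly the subspace of $\mathcal U_k$ invariant under these permutations. By the branching rule, the invariant vectors in the irreducible representation $\lambda$ form a space of dimension $\SYT(\lambda/(m-\ell))$. Summing over $\lambda$ gives the formula.
\end{proof}

\section{Proof of Theorem~\ref{thm:greedy}}\label{app:greedy}

We reduce to univariate polynomials, as in the polynomial method for Boolean functions~\cite{NS}. Implied constants depend only on $k,\eps,t$. By Corollary~\ref{cor:sharp}, the first statement follows once we show that $B(t)=\Theta(\ell^{-j})$. Let $X_i$ indicate that slot $i$ differs from the target slate.

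\emph{Upper bound on $B$.} Let $p$ attain $\tau_j$, and put $f=p(\bar X)$ with $\bar X=\ell^{-1}\sum_iX_i$. Then $f\in\cF$ and $\E_\pi[f]=p(0)\ge t$. Since $|p(y)|=O(|y-\eps|^j)$ on $[0,1]$, integrating Hoeffding's inequality gives
\[
B(t)\le\E_\mu[f^2]=O\bigl(\E_\mu|\bar X-\eps|^{2j}\bigr)=O(\ell^{-j}).
\]

\emph{Lower bound on $B$.} Let $f\in\cF$ satisfy $\E_\pi[f]\ge t$. Let $p(y)$ be the expectation of $f$ when the replacement probability is $y$ rather than $\eps$. This is a polynomial of degree at most $k$, with $|p|\le1$ on $[0,1]$ and $p(0)\ge t$. Changing measure gives
\[
p(y)=\E_\mu\Bigl[f\prod_{i=1}^\ell\bigl(1+(y-\eps)\zeta_i\bigr)\Bigr],\qquad\zeta_i=\frac{X_i-\eps}{\eps(1-\eps)}.
\]
The $\zeta_i$ are independent and centered, so their products over distinct sets are orthogonal. By Cauchy--Schwarz, the coefficient $p_i$ of $(y-\eps)^i$ satisfies
\[
p_i^2\le\binom\ell i\bigl(\eps(1-\eps)\bigr)^{-i}\,\E_\mu[f^2].
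\]
Put $\Sigma=\sum_{i\le j}|p_i|$, so that $\Sigma^2=O(\ell^j\E_\mu[f^2])$. The polynomial $p(y)-\sum_{i\le j}p_i(y-\eps)^i$ is divisible by $(y-\eps)^{j+1}$ and is bounded by $1+\Sigma$ on $[0,1]$. Therefore
\[
t\le p(0)\le\Sigma+(1+\Sigma)\tau_{j+1}\le\tau_{j+1}+2\Sigma.
\]
Since $t>\tau_{j+1}$, this forces $\E_\mu[c(f)]\ge\frac12\E_\mu[f^2]=\Omega(\ell^{-j})$.

\emph{The exponent.} Put $h=\lceil1/\sqrt\eps\rceil$. The largest zero $y_h$ of the Chebyshev polynomial $T_h$ satisfies $1-y_h\le2/h^2\le2\eps$. So $T_h\bigl(1-(1-y_h)y/\eps\bigr)$ is bounded by $1$ on $[0,1]$, equals $1$ at $y=0$, and vanishes at $y=\eps$. Raising it to the power $\lfloor k/h\rfloor$ shows that $\tau_{\lfloor k/h\rfloor}=1$. Hence $j\ge\lfloor k/h\rfloor$.

For the other direction, we use the Markov brothers' inequality~\cite{BE}. It implies that a polynomial of degree at most $k$ bounded by $1$ on $[0,1]$ satisfies $|p^{(i)}|\le2^ik^{2i}/(2i-1)!!$ there, for $i\ge1$. Taylor's theorem at $\eps$ then gives
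\[
\tau_i\le\frac{(2k^2\eps)^i}{i!\,(2i-1)!!}=\frac{(4k^2\eps)^i}{(2i)!}\le\Bigl(\frac{ek\sqrt\eps}i\Bigr)^{2i}.
\]
If $j>4k\sqrt\eps$, it follows that $t\le\tau_j\le(e/4)^{2j}\le2^{-j}$, and so $j\le\log_2(1/t)$.\qed

\end{document}
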